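# Truthful Online Procurement from Devices with Private Convex Battery Costs: A Reservation Auction Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cellular operator that balances load over device-to-device (D2D) links buys energy from the same selfish devices slot after slot, without knowing future traffic. We give online auctions for this task that are truthful over the entire horizon, although each bid is a whole cost curve. We assume that traffic is divisible, that the operator observes network conditions, and that each of $n$ devices has a private convex cost for the energy it reserves, used or not. When the feasible traffic splits of every slot are the bases of a polymatroid, we give a deterministic, polynomial-time, dominant-strategy auction. Its social cost is within a constant factor of an offline optimum whose batteries are $O(\log(n\phi\kappa))$ times smaller, where $\phi$ and $\kappa$ bound the spreads of unit costs and quotas. This augmentation is asymptotically optimal even for algorithms that know all costs. For arbitrary convex constraints and reusable capacity, we give a truthful $O(\log^3 n)$-competitive auction with constant augmentation. For consumed energy and randomly ordered slots, it has polylogarithmic guarantees with high probability. We also prove polynomial lower bounds when unused reservations are forbidden or private prices vary by slot.**

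***Index Terms*—Device-to-device load balancing, online procurement, multi-parameter mechanism design, resource augmentation.**

## I. Introduction

In D2D load balancing (D2D-LB), a cellular service provider (CSP) relieves a busy cell by having devices relay traffic to neighboring cells [2]. Relaying drains batteries, so the devices must be paid. Hajiesmaili, Deng, Chen, and Li [1] cast this as an online procurement auction, with a covering requirement in each slot and a battery quota across slots.

**Incentives over the Horizon.** The truthfulness analysis in [1] concerns one slot. A battery, however, links the slots: what a device sells now affects what it can sell later. We ask whether an auction can be competitive and also truthful against a device that plans over the whole horizon.

We show that this is essentially impossible if a device has a new private price in every slot. We therefore separate the energy needed per bit, which the network measures, from the owner's cost of giving up energy, which is a private convex curve. The curve includes the quota. The CSP buys *reservations* of energy and routes traffic within them.

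**Theoretical Challenges and Approaches.** First, a curve has many parameters, so monotonicity in one price does not suffice for truthfulness. We post prices computed from simulations in which the device's own bid is replaced by a flat price.

Second, every device is then priced in a different simulation, and all of them might look indispensable. For polymatroids, we show that a single simulation dominates the relevant ones simultaneously, and we charge all reservations to it.

Third, this domination can fail when devices complement each other. There we reserve the running maximum of regularized offline optima and bound it by a maximal inequality.

**Summary of Contributions and Paper Organization.** Sec. II reviews related work and Sec. III gives the model.

- Sec. IV shows that battery augmentation and reservations are needed, and that slot-dependent private prices must be excluded.
- Sec. V gives the main result, for polymatroid slots in adversarial order: a truthful auction with constant cost ratio and asymptotically optimal augmentation. For costs of growth degree $d$, given an upper bound on the cost scale, its ratio is $O(d)^d$ without augmentation. This matches an $\Omega(d)^d$ lower bound.
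- Sec. VI treats arbitrary convex constraints, with reusable capacity in adversarial order and with batteries in random order.

Sec. VII discusses limitations and Sec. VIII concludes. Proofs are in the Appendix.

TABLE I. COMPARISON WITH PREVIOUS AUCTION DESIGNS

| Reference | Private information | Setting | Truthfulness | Guarantee |
|---|---|---|---|---|
| [1] | Per-slot costs | D2D-LB | Analyzed per slot | Linear in bid spread |
| [3] | Two item values | Unit-demand buyers | Deterministic | No finite ratio |
| [6] | One speed | Related machines | In expectation | $O(\log n)$ makespan ratio |
| Sec. V | Convex curve | Polymatroids, batteries | Deterministic | $O(1)$, logarithmic augmentation |
| Sec. VI | Convex curve | Convex sets, reusable capacity | Deterministic | $O(\log^3 n)$, augmentation 4 |

## II. Related Work

**Long-Lived Agents and Online Arrivals.** Positive results cover a single good with budgets [4], matching with one value per buyer [5], and machines with one private speed [6]. Devanur, Sivan, and Syrgkanis [3] show that two private values can rule out every finite deterministic ratio. Proposition 1 is in the same spirit. We know of no earlier competitive truthful mechanism for private convex curves under changing constraints of the kind studied here. The model of [6] has no reservations, so our bounds do not subsume theirs.

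**Online Algorithms without Incentives.** Geometrically rising prices and the halving lower bound are classical in load balancing [8]–[10]. Online covering with linear and convex objectives is treated in [11], [12]. These algorithms take the costs as known.

**Tools Borrowed from Earlier Work.** Bid-independent menus are the standard taxation principle [18]. Minooei and Swamy [7] use such thresholds for offline multidimensional covering. Kesselheim *et al.* [13] analyze non-strategic online algorithms through running maxima of martingales. Our sequence is deterministic, and we use the chaining argument of Rademacher and Menshov [14] instead. The random-order routing rule follows the re-solving idea of [15].

## III. The Reservation Auction Model

**Devices.** The set $\mathcal U$ contains $n$ devices. Device $u$ has a private convex cost $c_u:[0,\infty)\to[0,\infty]$, normalized so that $c_u(0)=0$, $c_u(x)\ge x$, and $c_u(1)<\infty$. It reports a curve before the first slot.

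The class $\mathcal C(\phi,\kappa)$ consists of the curves that are finite exactly on $[0,C_u]$, for a quota $C_u\in[1,\kappa]$, and satisfy $c_u(x)\le\phi x$ there.

**Slots.** Slot $t=1,\dots,T$ reveals a nonempty compact convex set $P^t\subseteq\mathbb R^n_+$ of energy vectors that serve its demand. The sequence is arbitrary but does not depend on the bids. The CSP raises the reservations to $R^t\ge R^{t-1}$, where $R^0=0$. It then picks a vector in $P^t$ or drops traffic. The cumulative energy of $u$ may never exceed $R_u^t$. The device's utility is its total payment minus $c_u(R^T_u)$.

**Polymatroid Slots.** A *polymatroid slot* has energies per bit $w_u^t>0$ and a monotone submodular function $f^t$ with $f^t(\emptyset)=0$. Writing $y(X)=\sum_{u\in X}y_u$,

$$P^t=\{(w^t_uy_u)_u:\ y\ge0,\ \ y(X)\le f^t(X)\ \forall X,\ \ y(\mathcal U)=f^t(\mathcal U)\}.$$

This includes divisible jobs on unrelated machines. It also includes D2D-LB with link, device, user, and base-station traffic limits, provided that the devices a user can reach in a slot all connect to the same neighboring cell. Indeed, the flows into the devices of one cell form a polymatroid [17], and truncation and direct sum preserve polymatroids.

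## IV. The Reservation Auction Problem

### A. Objective

A *plan* is a vector $x\in P^1+\dots+P^T$. For $\beta\ge1$, define

$$\mathrm{OPT}_\beta=\inf_{\text{plans }x}\ \sum_u c_u(\beta x_u)/\beta .$$

Thus $\mathrm{OPT}_1$ is the offline optimum, and $\mathrm{OPT}_\beta$ faces the same marginal prices on batteries $\beta$ times smaller.

**Definition 1.** An algorithm is *$(\alpha,\beta)$-competitive* if, whenever $\mathrm{OPT}_\beta<\infty$, it drops no traffic and its social cost $\sum_uc_u(R_u^T)$ is at most $\alpha\,\mathrm{OPT}_\beta$.

**Definition 2.** An auction is *truthful* if, for every horizon, slot sequence, and bids of the others, reporting the truth maximizes a device's utility and makes it nonnegative.

### B. Limits

The following bounds concern deterministic algorithms.

**Theorem 1.** *Let $n\ge2$ and $\alpha\ge1$. Even with public costs and polymatroid slots, an $(\alpha,\beta)$-competitive algorithm for $\mathcal C(\phi,\kappa)$ has*

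$$\beta\ge\tfrac12\max\{\lfloor\log_2n\rfloor,\ \lfloor\log_{4\alpha}(\phi\kappa)\rfloor\}.$$

*For costs $x+x^d$, with integer $d\ge1$ and $n\ge2^d$, the ratio against $\mathrm{OPT}_1$ is at least $\frac12(d/4)^d$.*

Now consider a divisible version of the bids of [1]. Each device has public quota 1, which the auction must never exceed. In every slot it reports a private unit price in $[1,\phi]$, and its cost is that price times the amount bought in the slot. The benchmark has quotas $1/\beta$.

**Proposition 1.** *In this model, with $n$ even and $\phi\ge2$, every truthful $(\alpha,\beta)$-competitive auction has $\alpha\ge\frac1{16}\min\{\phi,n/\beta\}$.*

Returning to our model, some reserved energy must be allowed to go unused.

**Proposition 2.** *If $R_u^t$ must equal the energy consumed, a truthful $(\alpha,\beta)$-competitive auction for $\mathcal C(\phi,1)$, $\phi\ge2$, has $\alpha\ge\sqrt\phi/4$. This holds for every $\beta$, with two devices and two polymatroid slots.*

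### C. Block Prices

Throughout, $s$ ranges over $\{2^i:i\in\mathbb Z\}$. *Block* $s$ is the interval $(s/2,s]$. Its unit cost is

$$p_u(s)=\frac{c_u(s)-c_u(s/2)}{s/2},$$

read as $\infty$ if $c_u(s)=\infty$. By convexity, $p_u$ is nondecreasing and $p_u(s)\ge c_u(s)/s\ge1$.

**Lemma 1.** *Let $\pi_u^t(s)\ge0$ be bounded, independent of $u$'s bid, nonincreasing in $s$, and nondecreasing in $t$. Let $R_u^t$ be the largest $s$ with $p_u(s)\le\pi_u^t(s)$, or 0 if there is none, and assume it is finite. Pay $u$ a cumulative amount $\sum_{s\le R_u^t}\pi_u^t(s)s/2$. Then the auction is truthful, and reservations and cumulative payments never decrease.*

## V. Truthful Online Algorithm Design for Polymatroid Slots

### A. Algorithm Design

Fix a public integer $L\ge2$. For each *level* $k=0,\dots,L-1$, the supply of $u$ at price $2^k$ is

$$S_{u,k}=\sup\{s:p_u(s)\le2^k\},\qquad \sup\emptyset=0 .$$

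A *tier* of $u$ is a maximal interval of levels with equal supply. If $k$ lies in a tier that starts at level $g$ and has $m$ levels, give $u$ a *bucket* $(u,k)$ of energy size

$$b_{u,k}=\frac{S_{u,k}}{12}\Big(2^{-(k-g)}+\frac1m\Big).\tag{1}$$

The first term releases a constant fraction of new supply at once. The second saves energy for every higher price in the tier. Each device also has an infinite *overflow bucket* at level $L$.

A *run* with given bucket sizes handles each slot greedily. It scans the buckets in increasing order of $2^kw_u^t$, with ties broken in a fixed public order. Each bucket receives as much traffic as its remaining energy and the polymatroid allow. Buckets are never replenished, and the *fill* of a bucket is the total energy assigned to it.

The *real run* uses the sizes (1). The *probe* $(u,k)$ uses (1) for all other devices, makes bucket $(u,k)$ infinite, and gives $u$'s other non-overflow buckets size zero.

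**Algorithm 1** (in slot $t$)

1. Advance all $nL$ probes. Let $z_{u,k}$ be the fill of bucket $(u,k)$ in probe $(u,k)$.
2. Let $Q_{u,k}$ be $12z_{u,k}$ rounded up to a power of two, or 0 if $z_{u,k}=0$.
3. Post $\pi_u^t(s)=\max\{2^k:Q_{u,k}\ge s\}$, with $\max\emptyset=0$. Reserve and pay as in Lemma 1, so that
$$R_u^t=\max_{k<L}\min\{Q_{u,k},S_{u,k}\}.\tag{2}$$
4. Route as in the real run, dropping any traffic placed in overflow buckets.

A slot requires $O(n^2L^2)$ submodular minimizations, and a bid need only list $L$ supplies.

### B. Competitive Analysis

The first lemma places each probe between the real run and one common run.

**Lemma 2.** *(a) The fill of $(u,k)$ in the real run is at most $z_{u,k}$.*

*(b) Choose a level $j_u<L$ for every device. The* joint run *uses the sizes (1), except that all buckets $(u,k)$ with $k<j_u$ have size zero. In this run, every bucket $(u,j_u)$ has fill at least $\min\{z_{u,j_u},b_{u,j_u}\}$.*

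**Lemma 3.** *For any bids, the energy consumed by $u$ through slot $t$ is at most $R_u^t$.*

The *virtual cost* of a run is $V=\sum_{u}\sum_{k\le L}2^k\,\mathrm{fill}(u,k)$. Let $N\ge1$ bound the length of every tier with positive finite supply. The choice $N=L$ is always valid.

**Lemma 4.** *Let $\beta\ge96N$, let $x^*$ be a plan, and put $B=\sum_uc_u(\beta x_u^*)/\beta$. If every device has $j_u=0$ or $z_{u,j_u}\ge2x_u^*$, then the joint run has $V\le8B$.*

**Theorem 2.** *For polymatroid slots and $\beta\ge96N$, Algorithm 1 has social cost at most $240\,\mathrm{OPT}_\beta$. It drops no traffic if*

$$\max_uc_u(1)\le2^{L-2}\quad\text{and}\quad\mathrm{OPT}_\beta<2^L/(192L).\tag{3}$$

*In particular:*

*(a) On $\mathcal C(\phi,\kappa)$, with $L=\lceil\log_2(n\phi\kappa)\rceil+2$, it is $(240,96L)$-competitive.*

*(b) Suppose $c_u(2x)\le2^dc_u(x)$ for all $u,x$ and an integer $d\ge1$. If $L$ satisfies (3) with $\beta=96d$, it serves all traffic at cost at most $240(192d)^d\,\mathrm{OPT}_1$.*

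The bounds in (a) do not depend on the horizon, the demands, or the energies per bit. By Theorem 1, the augmentation in (a) and the base $O(d)$ in (b) are optimal up to constant factors, even without incentives.

### C. Truthfulness Analysis

**Theorem 3.** *Algorithm 1 is truthful for all curves of Sec. III, whether or not (3) holds.*

## VI. The Online Algorithm Design for General Convex Slots

### A. Reusable Capacity

Suppose first that capacity is not consumed, as with a committed relay rate. Slot $t$ reveals a nonempty, closed, convex, upward-closed set $K^t\subseteq\mathbb R^n_+$, and the CSP needs $R^t\in K^t$. Taking intersections, we may assume $K^1\supseteq K^2\supseteq\cdots$. A plan is now a point of $K^T$. This setting includes fractional online covering, where the ratio is $\Omega(\log n)$ even for public linear costs [11].

Let the curves lie in $\mathcal C(\phi,\kappa)$. Put

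$$\Lambda=\log_2(2n),\qquad \varepsilon=1/\Lambda,\qquad \theta=2^\varepsilon-1 .$$

Write $\gamma_{u,s}=p_u(s)s/2$ for the cost of block $s$, and $y_s(x)\in[0,1]$ for the fraction of that block lying below $x$. With $\infty\cdot0=0$, define

$$\psi_u(x)=\sum_s\gamma_{u,s}^{1+\varepsilon}\Big(y_s(x)+\frac\theta2y_s(x)^2\Big).$$

Inside block $s$,

$$\psi_u'(x)=p_u(s)^{1+\varepsilon}(s/2)^\varepsilon\big(1+\theta y_s(x)\big).\tag{4}$$

Since $1+\theta=2^\varepsilon$, this derivative is increasing, so $\psi_u$ is strictly convex where finite. Within a block, it depends on the bid only through that block's cost.

**Algorithm 2** (in slot $t$)

1. For each $u$, let $W_u(\xi)=\inf\{\sum_{v\ne u}\psi_v(x_v):x\in2K^t,\ x_u=\xi\}$. This function is convex and nonincreasing.
2. Let $\mu_u(s)$ be minus its left derivative at $3s/4$, or $\infty$ if $W_u=\infty$ on $[0,3s/4)$.
3. Starting from $\pi_u^0=0$, post
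$$\pi_u^t(s)=\max\bigg\{\pi_u^{t-1}(s),\ \min\Big\{2\phi,\Big(\frac{\mu_u(s)}{(s/2)^\varepsilon(1+\theta/2)}\Big)^{1/(1+\varepsilon)}\Big\}\bigg\}.$$
4. Reserve and pay as in Lemma 1.

The analysis uses the following form of the Rademacher–Menshov inequality.

**Lemma 5.** *Let $v(0)=0,v(1),\dots,v(T)\in\mathbb R^n$ and $G_0=0$. If $\|v(t)-v(\tau)\|_2^2\le G_t-G_\tau$ for all $\tau\le t$, then $\sum_u\max_tv_u(t)^2\le\Lambda^2G_T$.*

**Theorem 4.** *For reusable capacity and curves in $\mathcal C(\phi,\kappa)$, Algorithm 2 is truthful and $(288\Lambda^3,4)$-competitive.*

### B. Batteries in Random Order

We return to consumed energy, now with arbitrary compact convex sets $P^t$. These include the linear relaxation of the full per-slot constraints of [1], with link-dependent energies.

**Corollary 1.** *Let $T$ be known, $\delta\in(0,1)$, and $\Gamma=2(1+\ln T)+\ln(n/\delta)$. There is a truthful auction for $\mathcal C(\phi,\kappa)$ with social cost at most $288\Lambda^3\Gamma\,\mathrm{OPT}_{4\Gamma}$. If this benchmark is finite and the slots arrive in uniformly random order, it serves all traffic with probability at least $1-\delta$.*

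## VII. Discussion

**Scope.** The guarantees concern social cost and do not bound the CSP's payments. Traffic must be divisible, and fixed activation costs are excluded. A device must bear the cost of what it reserves, for example because that energy is locked until the horizon ends. We have not optimized constants, and we make no running-time claim for Algorithm 2.

**Remaining Cases.** We have no polylogarithmic guarantee when consumed energy, general convex slots, and adversarial order occur together. The gap between $\log n$ and $\log^3n$ for reusable capacity also remains open.

## VIII. Conclusions

With reservations, an online auction can elicit entire convex battery curves in dominant strategies. For polymatroid slots, it loses only constant factors in cost and augmentation. For general convex slots, polylogarithmic guarantees hold when capacity is reusable or the order is random.

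## Appendix

### A. Proof of Theorem 1

Let $m=\lfloor\log_2n\rfloor$. Start with $2^m$ active devices, each with price 1, quota 1, and unit energy per bit. In each of $m$ slots, the active set $A$ must carry demand $|A|/(2\beta)$, split arbitrarily. Afterwards its less loaded half becomes inactive.

Offline, that half carries the slot with load $1/\beta$ each, so $\mathrm{OPT}_\beta<\infty$. Online, the average active load rises by at least $1/(2\beta)$ per slot. Hence $m/(2\beta)\le1$.

For costs $x+x^d$, use the same construction with $m=d$ and $\beta=1$. The optimum is at most $2^{d+1}$, while some online load is at least $d/2$. The ratio follows.

For the remaining bound, let $M=4\alpha$ and $m=\lfloor\log_M(\phi\kappa)\rfloor$. Device 1 has price 1 and quota 1. Device 2 has price $\phi$ and quota $\kappa$. Slot $i\le m$ has demand $1/\beta$, with energies per bit 1 and $M^i/\phi$ respectively.

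After slot $i$, the benchmark can put that slot on device 1 and all earlier slots on device 2. This respects the reduced quotas and costs at most $2M^{i-1}/\beta$. An algorithm that sends more than half of slot $i$ to device 2 pays more than $M^i/(2\beta)$, which is $\alpha$ times that amount. So device 1 carries at least half of every slot, and again $m/(2\beta)\le1$. ∎

### B. Proof of Proposition 1

Fix the bids of all devices but one. Let $U_t(b^1,\dots,b^t)$ be its truthful utility after $t$ slots, and let $y^\tau$ be its sale in slot $\tau$. Truthfulness makes $U_t$ convex with subgradient $-(y^1,\dots,y^t)$.

The first $t-1$ sales do not depend on $b^t$. Integrating along segments in the first $t-1$ coordinates therefore gives $U_t=U_{t-1}+h(b^t)$ for a convex $h$. So $-y^t$ is a subgradient of $h$, whatever the device bid earlier. Consequently:

$(*)$ *Its sale at bid 1, after any own history, is at least its sale at bid 2, after any other own history.*

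We may assume $n\ge4\beta$, since otherwise the claim is trivial. Designate $n/2$ devices as targets. Every slot has demand $D=1/\beta$, which any device can carry. While an unused target remains, build the next slot as follows.

- If some unused target would sell at most $D/2$ by bidding 2 against bids of $\phi$, use those prices and mark it used.
- Otherwise, give every device price $\phi$.

Consider a target that is still unused after $m$ slots of the second kind. By $(*)$, always bidding 1 would make it sell at least $mD/2$. Its quota gives $m\le2\beta$, so the construction ends.

The benchmark serves the first kind of slot with the cheap targets and the second kind with distinct non-targets. Its cost is at most $nD+2\beta\phi D$. The auction's cost is at least $(n/2)\phi D/2$. Thus $\alpha\ge n\phi/(4n+8\beta\phi)\ge\frac1{16}\min\{\phi,n/\beta\}$. ∎

### C. Proof of Proposition 2

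Let $X=1/(2\beta)$ and $D=X/\beta$, with unit energies per bit. Device 2 has price $\sqrt\phi$. Device 1 has one of two types: type $A$ has slope 1 up to $X$ and slope $\phi$ afterwards, and type $B$ has slope $\phi/2$.

Slot 1 has demand $D$ and can use either device. Let $x_A,x_B$ be the amounts given to device 1. The benchmarks for this slot are at most $D$ and $\sqrt\phi D$ respectively. Hence $\alpha<\sqrt\phi/4$ forces $x_A>D/2>x_B$.

Slot 2 has demand $X$ and can use only device 1. The benchmark stays finite, so the final loads are $X+x_A$ and $X+x_B$. Adding the two incentive constraints gives $\phi(x_A-x_B)\le(\phi/2)(x_A-x_B)$, a contradiction. ∎

### D. Proof of Lemma 1

Any report yields a reservation $R$ that is zero or a power of two. The resulting utility is $\sum_{s\le R}(\pi_u^t(s)-p_u(s))s/2$, where $p_u$ is the true cost. The terms do not depend on the report, and the truthful report selects exactly the nonnegative ones. Monotonicity in $t$ follows from that of the prices. ∎

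### E. Proof of Lemma 2

We use two standard facts about polymatroids [16].

**(F1)** All maximal vectors $y\le a$ of a polymatroid have the same sum, $\rho(a)=\min_X\{f(X)+a(\mathcal U\setminus X)\}$.

**(F2)** Splitting coordinates into parallel copies and imposing upper bounds yields a polymatroid. The greedy algorithm finds a minimum-cost base of a polymatroid.

If a bucket is scanned and not exhausted, its device lies in a tight set and receives nothing more in that slot. Thus *the buckets of a device fill in order of level*. For a fixed sequence, infinite sizes may be replaced by one sufficiently large number without changing any run.

**Claim.** *If all sizes in one run are at most those in another, the same holds for the remaining sizes after every slot.*

Consider the scan of a bucket of $u$ with remaining energy $r$. Let $a_v$ be the total traffic capacity, at the start of the slot, of the buckets of $v$ scanned before it. The current traffic vector is maximal below $a$.

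Let $\rho_1(a)$ and $\rho_0(a)$ be the minimum in (F1) over sets containing $u$ and over sets not containing $u$. By (F1), the bucket receives traffic

$$\min\{\rho_1,\ \rho_0+r/w_u\}-\min\{\rho_1,\rho_0\}=\min\{r/w_u,\ \sigma(a)\},\qquad\sigma=(\rho_1-\rho_0)^+ .$$

We show that $\sigma$ is nonincreasing. Let $a\le a'$, let $X\ni u$ attain $\rho_1(a)$, and let $Y\not\ni u$ attain $\rho_0(a')$. Use $X\cup Y$ for $\rho_1(a')$ and $X\cap Y$ for $\rho_0(a)$. Submodularity and $a(X\setminus Y)\le a'(X\setminus Y)$ give

$$\rho_1(a')+\rho_0(a)\le\rho_1(a)+\rho_0(a').$$

Hence the new remaining size, $(r-w_u\sigma(a))^+$, is nondecreasing in all the old ones. The scan order is the same in both runs, so the claim follows by induction.

Now consider the intermediate run obtained from the real run by zeroing only the buckets of $u$ below level $k$. It coincides with probe $(u,k)$ until bucket $(u,k)$ is full. The fill of that bucket is therefore $\min\{z_{u,k},b_{u,k}\}$.

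The real run has sizes at least those of the intermediate run. The joint run with $j_u=k$ has sizes at most those. All three give $(u,k)$ the same size, so the claim yields (a) and (b). ∎

### F. Proof of Lemma 3

We omit the index $u$. By (1), a tier of supply $s$ has total size at most $s/4$. Distinct positive finite supplies are distinct powers of two, so

$$\sum_{i\le k}b_i\le S_k/2 .$$

Let $E>0$ be the energy consumed. This inequality shows that some level has supply at least $E$. Let $j$ be the lowest one. It starts a tier, so $b_j\ge E/12$, and the lower buckets hold less than $E/2$.

Since buckets fill in order, bucket $j$ is either full or holds more than $E/2$. Lemma 2(a) gives $z_j\ge E/12$. Thus $\min\{Q_j,S_j\}\ge E$, and (2) completes the proof. ∎

### G. Proof of Lemma 4

Assume $B<\infty$. Write $B_u=c_u(\beta x_u^*)/\beta$, and let $V_u$ be the part of $V$ due to $u$. Let $\ell_u\ge j_u$ be the lowest level at which $u$ still has room when the joint run ends.

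Making every bucket $(u,\ell_u)$ infinite does not change the run. After this change, the routing of $x^*$ is available in each slot through those buckets. By (F2) the greedy choice costs no more, so

$$V\le\sum_u2^{\ell_u}x_u^* .$$

It therefore suffices to prove, for each $u$ with $x_u^*>0$, that

$$2^{\ell_u}x_u^*\le V_u/2+4B_u.\tag{5}$$

*Case 1: $\ell_u=j_u=0$.* Here $x_u^*\le B_u$, because $c_u(x)\ge x$.

*Case 2: $\ell_u=j_u>0$.* This bucket is not full. By Lemma 2(b), its fill is at least $z_{u,j_u}\ge2x_u^*$. Thus $2^{\ell_u}x_u^*\le V_u/2$.

*Case 3: $\ell_u>j_u$.* Bucket $k=\ell_u-1$ has its true size and is full. If $b_{u,k}\ge4x_u^*$, then $2^{\ell_u}x_u^*\le V_u/2$.

Otherwise (1) gives $S_{u,k}<48Nx_u^*\le\beta x_u^*/2$. Take the power of two $s\in[\beta x_u^*/2,\beta x_u^*)$. It exceeds $S_{u,k}$, so $p_u(s)>2^k$. By convexity,

$$c_u(\beta x_u^*)\ge p_u(s)(\beta x_u^*-s/2)\ge2^k\beta x_u^*/2 .$$

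Hence $2^{\ell_u}x_u^*\le4B_u$.

Summing (5) gives $V\le V/2+4B$, and $V$ is finite. ∎

### H. Proof of Theorem 2

*Cost.* Fix a plan $x^*$ and keep the notation $B_u,B$. For each $u$ with $R_u=R_u^T>0$, let $j$ attain the maximum in (2), and let $g$ be the first level of its tier.

Since $R_u\le S_{u,j}=S_{u,g}$, we have $c_u(R_u)\le2^gR_u$. Also $R_u\le Q_{u,j}<24z_{u,j}$, and (1) gives $2^jb_{u,j}\ge2^gR_u/12$. Therefore

$$c_u(R_u)\le24\cdot2^j\min\{z_{u,j},b_{u,j}\}.\tag{6}$$

Call $u$ *heavy* if $z_{u,j}\ge2x_u^*$, and then set $j_u=j$. Set $j_u=0$ for every other device. By (6), Lemma 2(b), and Lemma 4, the heavy devices together cost at most $24V\le192B$.

Any other device with $R_u>0$ has $R_u<48x_u^*$. As $\beta\ge48$, convexity gives $c_u(R_u)\le48B_u$. The total is at most $240B$. Now take the infimum over plans.

*Service.* Lemma 4 with all $j_u=0$ shows that the real run has $V\le8\,\mathrm{OPT}_\beta$. Under (3), $p_u(1)\le2^{L-1}$, so $S_{u,L-1}\ge1$ and $b_{u,L-1}\ge1/(12L)$. An overflow bucket is used only after this bucket is full. That would give $V\ge2^L/(24L)>8\,\mathrm{OPT}_\beta$, a contradiction.

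*Part (a).* Take $N=L$ and $\beta=96L$. A finite $\mathrm{OPT}_\beta$ is at most $n\phi\kappa/\beta$, and $2^L\ge4n\phi\kappa$. So (3) holds.

*Part (b).* We have $p_u(2s)\le c_u(2s)/s\le2^dp_u(s)$. The tier of supply $s$ contains only levels with $p_u(s)\le2^k<p_u(2s)$, so $N=d$ is valid. Applying the growth bound $\lceil\log_2(96d)\rceil$ times gives $c_u(96dx)\le(192d)^dc_u(x)$. ∎

### I. Proof of Theorem 3

Each device's bucket sizes depend only on its own bid, and the scan order is public. Hence the probes of $u$ do not depend on $u$'s bid. Their fills are finite and nondecreasing in time. The prices are thus nondecreasing in $t$, nonincreasing in $s$, at most $2^{L-1}$, and zero for large $s$. Lemma 1 applies. ∎

### J. Proof of Lemma 5

Choose a maximizing time for each coordinate, and sort these times as $0=t_0\le t_1\le\dots\le t_n$. For an index interval $I=(a,b]$, put $\Delta_I=v(t_b)-v(t_a)$.

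The dyadic intervals contained in $(0,n]$ have at most $\Lambda$ different lengths. Each $(0,i]$ is a disjoint union of at most $\Lambda$ of them. By Cauchy–Schwarz,

$$\max_tv_u(t)^2\le\Lambda\sum_{I\text{ dyadic}}(\Delta_I)_u^2 .$$

Sum over $u$. Intervals of one length are disjoint, so their values $\|\Delta_I\|_2^2$ sum to at most $G_T$. ∎

### K. Proof of Theorem 4

The function $W_u$ does not depend on $u$'s bid, and its convexity makes $\mu_u(s)$ nonincreasing in $s$. Lemma 1 gives truthfulness.

Fix $x^*\in K^T$ with $B=\sum_uc_u(4x_u^*)/4<\infty$, and let $\Psi(x)=\sum_u\psi_u(x_u)$. Only blocks $s<4x_u^*$ contribute to $\psi_u(2x_u^*)$, and $\theta\le1$. Thus $\Psi(2x^*)\le\frac32(4B)^{1+\varepsilon}$.

The function $\Psi$ is continuous and strictly convex on its compact domain. It therefore has a unique minimizer $X^t$ on $2K^t$, with value $F^t\le\frac32(4B)^{1+\varepsilon}$. Put $K^0=\mathbb R^n_+$, so that $X^0=0$ and $F^0=0$.

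*Step 1: the reservations.* We claim that

$$s\le R_u^t\iff X_u^\tau\ge3s/4\ \text{ for some }\tau\le t.\tag{7}$$

If $p_u(s)=\infty$, both sides are false. Otherwise $p_u(s)\le2\phi$, so the price cap is irrelevant.

In slot $\tau$, $X_u^\tau$ is the unique minimizer of the convex function $\psi_u+W_u$. It is at least $3s/4$ exactly when $\psi_u'(3s/4)\le\mu_u(s)$. This includes the case $\mu_u(s)=\infty$, where no smaller value is feasible. By (4), this condition is the price test of Algorithm 2, which proves (7).

It follows that $R^t\ge\frac23X^t\ge X^t/2$. Hence $R^t\in K^t$.

*Step 2: movement of the minimizers.* For an array $y=(y_{u,s})$ in $[0,1]$, put

$$H(y)=\sum_{u,s}\gamma_{u,s}^{1+\varepsilon}\Big(y_{u,s}+\frac\theta2y_{u,s}^2\Big),\qquad x_u(y)=\sum_sy_{u,s}\,s/2 .$$

The part of $H$ due to $u$ integrates the increasing function $\psi_u'$ over a set of length $x_u(y)$. So $H(y)\ge\Psi(x(y))$.

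Let $\tau\le t$, and let $y,y'$ be the block fractions of $X^\tau,X^t$. Define

$$D=\sum_{u,s}\gamma_{u,s}^{1+\varepsilon}(y'_{u,s}-y_{u,s})^2 .$$

The segment from $X^\tau$ to $X^t$ lies in $2K^\tau$. Hence, for $\eta\in(0,1)$,

$$F^\tau\le H\big((1-\eta)y+\eta y'\big)=(1-\eta)F^\tau+\eta F^t-\frac\theta2\eta(1-\eta)D .$$

Dividing by $\eta$ and letting $\eta\to0$ gives $D\le\frac2\theta(F^t-F^\tau)$.

*Step 3: the running maximum.* If $R_u^T=s>0$, put $\gamma_u=\gamma_{u,s}$ and $v_u(t)=\gamma_u^{(1+\varepsilon)/2}y_s(X_u^t)$. Otherwise put $\gamma_u=0$ and $v_u=0$.

By (7), $\max_tv_u(t)^2\ge\gamma_u^{1+\varepsilon}/4$. By Step 2, Lemma 5 applies with $G_t=2F^t/\theta$. Using $\theta\ge\varepsilon\ln2$,

$$\sum_u\gamma_u^{1+\varepsilon}\le8\Lambda^2F^T/\theta\le18\Lambda^3(4B)^{1+\varepsilon}.$$

Hölder's inequality and $n^\varepsilon\le2$ give $\sum_u\gamma_u\le144\Lambda^3B$. Finally, $c_u(s/2)\le c_u(s)/2$ implies $c_u(R_u^T)\le2\gamma_u$. The social cost is at most $288\Lambda^3B$. ∎

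### L. Proof of Corollary 1

Run Algorithm 2 on the nested sets $K^t=\Gamma(P^1+\dots+P^t)+\mathbb R^n_+$. Theorem 4 gives truthfulness and the cost bound.

In slot $t$, choose vectors $e^{t,\tau}\in P^\tau$, for $\tau\le t$, with $\sum_\tau e^{t,\tau}\le X^t/(2\Gamma)$. Among such choices, take the unique one of least Euclidean norm. Route $e^{t,t}$, dropping the slot if this would exceed a reservation or if $X^t$ does not exist.

Suppose the benchmark is finite, so every $X^t$ exists. Define

$$Z_u^t=2\Gamma e_u^{t,t}/X_u^t\in[0,1],$$

with $0/0=0$. Both $X^t$ and the vector assigned to each of the first $t$ slots are independent of the order of those slots.

Condition on the slots in positions $t+1,\dots,T$. This fixes $Z_u^{t+1},\dots,Z_u^T$, and the slot in position $t$ is uniform among the rest. So $Z_u^t$ has conditional mean at most $1/t$. Using $e^z\le1+2z$ on $[0,1]$ and conditioning repeatedly,

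$$\mathbb E\exp\Big(\sum_tZ_u^t\Big)\le\prod_{t\le T}(1+2/t)\le e^{2(1+\ln T)} .$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_tZ_u^t\le\Gamma$ for all $u$. On this event, for every $t$,

$$\sum_{\tau\le t}e_u^{\tau,\tau}\le\max_{\tau\le t}X_u^\tau/2\le R_u^t ,$$

so no slot is dropped. ∎
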